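\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{asmp}[theorem]{Assumption}
\def\d{{\mathrm d}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\F{{\mathcal F}}
\def\Ent{{\mathcal H}}
\def\eps{\varepsilon}
\def\one{\mathbf 1}

\title[Unique implementation in mean field agency problems]{Unique implementation in mean field agency problems with synergistic effects and accidents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mean field contract theory usually lets the Principal choose the equilibrium played by the agents. We prove that a synergistic effect makes this convention unnecessary, even when each agent is paid on his own output only. If the mean output enters the drift linearly with a nonzero coefficient, then every equilibrium of every admissible contract is approximated, at vanishing cost, by the \emph{unique} equilibrium of another such contract. This equilibrium attracts the best-response iteration from any initial conjecture. The law of the output may enter the accidents and the costs in an arbitrary smooth way, and no monotonicity, weak coupling or short horizon is required. The synergy can be replaced by an effect of the mean on the severity of accidents, but not by an effect on their frequency alone: we give an example in which the Principal's worst-equilibrium value drops when the synergy coefficient is zero.
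\end{abstract}

\maketitle

\section{Introduction}

In a continuous-time agency problem, a Principal (she) pays an agent (he) according to an output $X$ whose law he controls by a hidden effort. The approach of Holmstr\"om and Milgrom \cite{HM}, Sannikov \cite{San} and Cvitani\'c, Possama\"i and Touzi \cite{CPT} was extended to a continuum of interacting agents by \'Elie, Mastrolia and Possama\"i \cite{EMP}, using the weak formulation of mean field games \cite{CL}. Mastrolia and Zhang \cite{MZ} added accidents. In their model
\[
\d X_t=b(t,X_t,\mu_t,\alpha_t)\d t+\sigma(t,X_t)\d W^{\alpha,\mu}_t+\int\zeta N(\d t,\d\zeta),
\]
where the law $\mu_t$ of the outputs affects the drift (synergy), the compensator of $N$ (accidents) and the costs. A contract is a function $\xi(X)$ of the agent's own output.

These mean field problems, like those of \cite{CW,Dje}, maximize over the contract \emph{and} over its equilibria. A contract is designed for one anticipated flow $\mu$. Agents who anticipate another flow face other incentives, and their anticipation may be self-fulfilling. It is therefore unclear whether the Principal can secure the value that the theory computes. Earlier work treats this difficulty in three ways.

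\begin{itemize}
\item \textbf{Restricting the interaction, or accepting the worst case.} Uniqueness follows from monotonicity \cite{LL} or from a smallness condition, as in the insurance model of Cohen, He and Liu \cite{CHL}. These are conditions on the game, which the Principal does not choose. Worst-equilibrium criteria are studied in \cite{CHL} and, in discrete time, by Guo, Hu and Zhang \cite{GHZ}.
\item \textbf{Giving the contract more information.} For finitely many agents, the multiplicity problem pointed out by Mookherjee \cite{Moo} was solved by Ma \cite{Ma} with messages about the actions of the others. Contracts indexed on the law of the population appear in \cite{EHMP}. Such a contract can cancel the agent's exposure to the future of $\mu$, which turns the equilibrium condition into a forward equation.
\item \textbf{Paying for coordination.} In the static models of Segal \cite{Seg}, Winter \cite{Win} and Halac, Lipnowski and Rappoport \cite{HLR}, uniqueness is obtained by discriminatory or private offers, and it typically has a positive cost.
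\end{itemize}

We keep the contracts of \cite{MZ}. All agents receive the same function $\xi(X)$, with no messages and no information on the other outputs.\medskip

\textbf{Main contribution: uniqueness has no cost.} Suppose that the law enters the drift through a term $k\,\E[X_t]$ with $k\ne0$, as in the demand-response model of \cite{MZ}. Theorem \ref{thm:main} shows that the Principal's value does not change if she is restricted to contracts with exactly one equilibrium. This equilibrium can also be required to be globally stable under best responses. The coefficient $k$ may be arbitrarily small, while the interaction through accidents and costs may be arbitrarily strong and may involve the whole law. To our knowledge, no result of this kind was available for contracts on the agent's own output.\medskip

\textbf{Method: reports, bets and rare fines.} We alter a given contract on a short final period only, so that in expected utility it behaves like a contract indexed on the law. Most agents are induced to work on a schedule that encodes their own history. Small oscillations of the mean output then encode the past of the whole population. The remaining agents are given a large stake in their own output. Through the synergy, this is a bet on those oscillations. The bet occurs with tiny probability and comes with a large fine, so it matters to the agent and costs the Principal almost nothing. An approximation lemma for exponential sums shows that the fines can be tuned to cancel the agent's exposure to the law.

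Rare large fines go back to Mirrlees \cite{Mir}, and small-probability lotteries are the basic tool of virtual implementation \cite{AM}. An agent who adjusts his effort continuously can defeat the Mirrlees scheme \cite{HM}. Here the fines are aimed at the mean field, which he cannot move.\medskip

\textbf{Synergy versus accidents.} The theorem also holds without synergy if the mean output shifts accidents from one class of sizes to another. It can fail if the mean only raises their frequency. In Theorem \ref{thm:gap}, the best- and worst-equilibrium values agree for $0<|k|\le1$ and differ for $k=0$.\medskip

Section \ref{sec:model} states the model and the main theorem. Section \ref{sec:simple} reduces the problem to bounded sensitivities, Section \ref{sec:proof} constructs the contract, and Section \ref{sec:ex} contains the examples.

\section{Principal/mean field agent model and main result}\label{sec:model}

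Fix $T>0$. Under $\P$, let $W$ be a Brownian motion and $N$ an independent Poisson measure with intensity $\lambda(\d\zeta)\d t$, where $\lambda$ is a finite measure on $\R\setminus\{0\}$ with bounded support. We write $N_t$ for the number of jumps up to time $t$. Let
\[
\d X_t=\sigma(t,X_t)\d W_t+\int\zeta N(\d t,\d\zeta),\qquad X_0=x_0,
\]
with $\sigma$ bounded, bounded away from zero and Lipschitz in $x$. The augmented filtration $(\F_t)$ of $X$ is that of $(W,N)$, and $\E_t$ is the conditional expectation given $\F_t$. In integrands and controls, $X_t$ stands for $X_{t-}$.

\subsection{Controls and standing assumptions}

The law $\mu_t$ enters the coefficients through $\nu_t=\int\varphi\,\d\mu_t$. Here $\varphi$ is a continuous map of polynomial growth from $\R$ to a separable Banach space $E$. We assume that some $m\in E^*$ satisfies $m(\varphi(x))=x$, so that $m(\nu_t)$ is the mean output. This covers any finite family of moments, as well as convolution interactions. An \emph{environment} is a continuous path $\nu:[0,T]\to E$.

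A control is a predictable process with values $a=(a^0,a^1)\in[-1,1]\times A^1$, where $A^1$ is a compact subset of a Euclidean space. The first component is productive effort and the second is prevention. For $v\in E$, the drift and the running cost are
\[
b=a^0+b_0(t,x,v),\qquad c_0=c(t,x,v,a^0)+\tilde c(t,x,v,a^1).
\]
Accidents have intensity $K(t,x,\zeta,v,a^1)\lambda(\d\zeta)$, and each brings the agent the amount $c_1(t,x,\zeta,v,a^1)$. The Principal has a profit $\pi(x)$, a running cost $g(t,x,v)$ and a loss $\ell(t,x,\zeta,v)$ per accident. All these functions are Borel.

\begin{asmp}\label{as:reg}
The functions $K,c,\tilde c,c_1$ are bounded, $\inf K>0$, $K$ is Lipschitz in $a^1$, and $|b_0|\le C(1+|m(v)|)$. These five functions have bounded Fr\'echet derivatives in $v$. They and their derivatives are uniformly continuous in $(t,x,v,a)$ for $v$ in bounded sets, uniformly in $\zeta$. The functions $g,\ell$ are continuous in $v$, $\ell$ is bounded, and $|\pi|+|g|\le C(1+|x|)$.
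\end{asmp}

Let $\gamma>0$ be the agents' risk aversion. For $z\in\R$ and a function $u$ with $e^{-\gamma u}\in L^1(\lambda)$, set
\[
h(t,x,z,u,v,a)=bz-\frac\gamma2\sigma^2z^2-c_0+\frac1\gamma\int\big(1-e^{-\gamma(u+c_1)}\big)K\,\d\lambda,\qquad H=\max_a h .
\]
The maximization splits between $a^0$ and $a^1$. Norms of functions of $\zeta$ refer to $\lambda$.

\begin{asmp}\label{as:resp}
(i) The cost $c$ is uniformly strongly convex in $a^0$, and $\partial_{a^0}c$ exists, is bounded and is Lipschitz in $v$.

(ii) The maximizer $\hat a^1(t,x,u,v)$ is unique. It is Lipschitz for the distance $\|u-u'\|_\infty+\|v-v'\|$, uniformly in $(t,x)$.

(iii) There are a constant $\bar u$ and $\bar a\in A^1$ with $\hat a^1(t,x,\bar u,v)=\bar a$ for all $(t,x,v)$.
\end{asmp}

Condition (iii) holds, for instance, if some finite fine per accident induces maximal prevention. Conditions (ii) and (iii) are trivial for uncontrolled accidents, and we check them for the model of \cite{MZ} in Section \ref{sec:ex}. Both assumptions are in force throughout.

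Put $\bar z=1+\sup|\partial_{a^0}c|$. Then $\hat a^0=\pm1$ whenever $\pm z\ge\bar z$. Together with strong convexity, this shows that the maximizer $\hat a=(\hat a^0,\hat a^1)$ satisfies
\begin{equation}\label{eq:lipa}
|\hat a(t,x,z',u',v')-\hat a(t,x,z,u,v)|\le C\Big(\frac{|z'-z|}{1+|z|}+\|u'-u\|_\infty+\|v'-v\|\Big).
\end{equation}
We also have
\begin{equation}\label{eq:lipH}
|H(t,x,z,u,v')-H(t,x,z,u,v)|\le C\big(1+|z|+\|e^{-\gamma u}\|_1\big)\|v'-v\|.
\end{equation}
By the envelope theorem, $D_vH=D_vh(\cdot,\hat a)$. For bounded $(z,u,v)$, this derivative is uniformly continuous in $v$, uniformly in the other variables.

Given a control $\alpha$ and an environment $\nu$, Girsanov's theorem provides a probability $\P^{\alpha,\nu}\sim\P$ under which $W^{\alpha,\nu}=W-\int b/\sigma\,\d t$ is a Brownian motion and $N$ has compensator $K\lambda(\d\zeta)\d t$. The \emph{flow} of a probability $\Q$ is the path $t\mapsto\E^\Q[\varphi(X_t)]$.

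The growth rate $G=b+\int\zeta K\d\lambda$ satisfies $|G|\le C_1(1+|m(v)|)$ for some $C_1$. Define
\[
\mathcal N=\{\nu:\ 1+|m(\nu_t)|\le(1+|x_0|)e^{C_1t}\text{ for all }t\},\qquad
\mathcal Q=\{\P^{\alpha,\nu}:\ \alpha\text{ a control},\ \nu\in\mathcal N\},
\]
and $\bar m=(1+|x_0|)e^{C_1T}$. The flow of every $\Q\in\mathcal Q$ lies in $\mathcal N$. By Gronwall's lemma, so does every $\nu$ that is the flow of some $\P^{\alpha,\nu}$. The Girsanov kernels are uniformly bounded on $\mathcal Q$, and $\inf K>0$, so
\begin{equation}\label{eq:dens}
\sup_{\Q\in\mathcal Q}\E\big[(\d\Q/\d\P)^p\big]<\infty\quad\text{for every }p\in\R .
\end{equation}

\subsection{The three Stackelberg values}

Let $\eta>0$ be the Principal's risk aversion. The set $\mathcal C$ of contracts consists of the $\F_T$-measurable $\xi$ with
\[
\E[e^{-\gamma'\xi}+e^{\eta'\xi}]<\infty\quad\text{for some }\gamma'>\gamma,\ \eta'>\eta .
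\]
By \eqref{eq:dens}, this is the condition $(\mathcal I_\xi)$ of \cite{MZ}, taken uniformly over $\mathcal Q$. With $\Gamma^{\alpha,\nu}_t=\int_0^tc_0\,\d s-\int_0^t\!\int c_1N(\d s,\d\zeta)$, the expected utilities are
\begin{align*}
J_A(\xi,\alpha,\nu)&=-\E^{\alpha,\nu}\big[e^{-\gamma(\xi-\Gamma_T^{\alpha,\nu})}\big],\\
J_P(\xi,\alpha,\nu)&=-\E^{\alpha,\nu}\Big[\exp\Big(-\eta\Big(\pi(X_T)-\xi-\int_0^T\!\!\int\ell\,N(\d t,\d\zeta)-\int_0^Tg\,\d t\Big)\Big)\Big].
\end{align*}
A pair $(\alpha,\nu)$ belongs to $\mathrm{MFG}(\xi)$ if $\alpha$ maximizes $J_A(\xi,\cdot,\nu)$ and $\nu$ is the flow of $\P^{\alpha,\nu}$. Controls that agree $\d t\otimes\d\P$-a.e.\ are identified. The reservation constraint (R) is $J_A\ge R_0$, for a given $R_0<0$. We compare three values.
\begin{itemize}
\item $V^P$ is the supremum of $J_P$ over $\xi\in\mathcal C$ and over the equilibria of $\xi$ that satisfy (R). This is the value studied in \cite{MZ}.
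\item $V^{\rm worst}$ is the supremum of $\inf_{\mathrm{MFG}(\xi)}J_P$ over the contracts that have an equilibrium and whose equilibria all satisfy (R).
\item $V^{\rm uniq}$ is the same supremum, restricted to contracts with exactly one equilibrium.
\end{itemize}
Clearly $V^{\rm uniq}\le V^{\rm worst}\le V^P$.

\subsection{Bets on the mean and the main theorem}

The following condition says that an agent can be given any exposure $r$ to the mean output, with an error that does not grow with $r$.\medskip

\noindent\textbf{Condition (B).} There are Borel functions $z^r(t,x)$ and $u^r(t,x,\zeta)$, bounded for $r$ in bounded subsets of $\R$, and a constant $C$ independent of $r$, such that
\[
\big|H(t,x,z^r,u^r,v)-H(t,x,z^r,u^r,v')-r\,m(v-v')\big|\le C\|v-v'\|
\]
for all $r,t,x$, whenever $|m(v)|,|m(v')|\le\bar m$.\medskip

The formula for $h$ shows that (B) holds in each of the following two cases.
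\begin{itemize}
\item \textbf{Synergy.} $b_0=\bar b(t,x)+k(t,x)m(v)$ with $\inf|k|>0$. Take $z^r=r/k$ and $u^r=0$. Nothing more is required of the accidents or the costs.
\item \textbf{Accident severity.} There are disjoint sets $S_\pm$ with $\lambda(S_\pm)>0$ and constants $k_\pm>0$ such that, on $S_\pm$ and for $|m(v)|\le\bar m$, we have $c_1=0$ and $K=\bar K(t,x,\zeta,a^1)\pm k_\pm m(v)$. Take $z^r=0$, $e^{-\gamma u^r}=1+\gamma r^{\mp}/(k_\pm\lambda(S_\pm))$ on $S_\pm$, and $u^r=0$ elsewhere. Nothing more is required of the drift.
\end{itemize}

By Lemma \ref{lem:rep} below, a contract has a unique best response $\alpha^\nu$ in each environment $\nu$. In the \emph{best-response iteration}, $\nu^{i+1}$ is the flow of $\P^{\alpha^{\nu^i},\nu^i}$.

\begin{theorem}[Unique implementation]\label{thm:main}
Assume {\rm(B)}. Let $\xi\in\mathcal C$, $(\alpha,\nu)\in\mathrm{MFG}(\xi)$ and $\eps_0>0$. There is a contract $\xi^\sharp\in\mathcal C$ such that:
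\begin{enumerate}
\item[(i)] $\mathrm{MFG}(\xi^\sharp)$ has exactly one element $(\alpha^\sharp,\nu^\sharp)$;
\item[(ii)] from any $\nu^0\in\mathcal N$, the best-response iteration for $\xi^\sharp$ satisfies $\sup_t\|\nu^i_t-\nu^\sharp_t\|\le C2^{-i/2}$ for $i\ge1$;
\item[(iii)] $J_A(\xi^\sharp,\alpha^\sharp,\nu^\sharp)=J_A(\xi,\alpha,\nu)$, $\ J_P(\xi^\sharp,\alpha^\sharp,\nu^\sharp)\ge J_P(\xi,\alpha,\nu)-\eps_0$, and $\|\P^{\alpha^\sharp,\nu^\sharp}-\P^{\alpha,\nu}\|_{TV}\le\eps_0$.
\end{enumerate}
In particular, $V^{\rm uniq}=V^{\rm worst}=V^P$.
\end{theorem}

\begin{remark}
The theorem concerns exact equilibria with deterministic flows, as in \cite{MZ}. The contract has exponential moments of all orders, but its fines and sensitivities are very large. We make no claim under limited liability or for a finite population.
\end{remark}

\section{Best responses and simple contracts}\label{sec:simple}

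\subsection{The agent's problem}

For predictable sensitivities $(Z,U)$, define
\begin{align*}
Y^{y,Z,U,\nu}_t&=y+\int_0^tZ_s\sigma(s,X_s)\d W_s+\int_0^t\!\!\int U_s(\zeta)N(\d s,\d\zeta)-\int_0^tH(s,X_s,Z_s,U_s,\nu_s)\d s,\\
\hat\alpha^\nu_t&=\hat a(t,X_t,Z_t,U_t,\nu_t).
\end{align*}
The next lemma is the usual representation \cite{San,CPT,MZ}. We include a proof because we need it out of equilibrium.

\begin{lemma}[Representation]\label{lem:rep}
For $\xi\in\mathcal C$ and an environment $\nu$, there is $(y,Z,U)$ with $\int_0^T(Z^2_t+\|e^{-\gamma U_t}\|_1)\d t<\infty$ such that $Y=Y^{y,Z,U,\nu}$ satisfies $Y_T=\xi$ and the following property. For each control $\alpha$, the process $e^{-\gamma(Y-\Gamma^{\alpha,\nu})}$ is a $\P^{\alpha,\nu}$-submartingale, and it is a martingale if and only if $\alpha=\hat\alpha^\nu$. The same property holds for $Y^{y,Z,U,\nu}$ whenever $Z,U$ are bounded.

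In both cases, $\hat\alpha^\nu$ is the unique best response to $Y_T$, its utility is $-e^{-\gamma y}$, and
\begin{equation}\label{eq:dpp}
e^{-\gamma Y_s}=\operatorname*{ess\,inf}_\alpha\ \E_s^{\alpha,\nu}\big[e^{-\gamma(Y_t-\Gamma_t^{\alpha,\nu}+\Gamma^{\alpha,\nu}_s)}\big],\qquad s\le t.
\end{equation}
\end{lemma}

\begin{proof}
Consider the backward equation
\[
\d\mathcal Y_t=-\min_aF(t,\mathcal Y_t,\mathcal Z_t,\mathcal U_t,a)\d t+\mathcal Z_t\d W_t+\int\mathcal U_t(\zeta)\big(N(\d t,\d\zeta)-\lambda(\d\zeta)\d t\big),\qquad\mathcal Y_T=e^{-\gamma\xi},
\]
where $F=\gamma c_0\mathcal Y+b\mathcal Z/\sigma+\int[K(e^{-\gamma c_1}(\mathcal Y+\mathcal U)-\mathcal Y)-\mathcal U]\d\lambda$. The generator vanishes at zero and is Lipschitz on $\R\times\R\times L^1(\lambda)$, the measure $\lambda$ is finite, and $\mathcal Y_T\in L^p$ for some $p\in(1,2)$. By \cite{Yao}, such an equation has a solution with
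\[
\E\Big[\sup_t|\mathcal Y_t|^p+\Big(\int_0^T\mathcal Z_t^2\d t\Big)^{p/2}+\int_0^T\|\mathcal U_t\|_p^p\,\d t\Big]<\infty .
\]
Under $\P^{\alpha,\nu}$, the process $\mathcal Ye^{\gamma\Gamma^{\alpha,\nu}}$ has drift $e^{\gamma\Gamma^{\alpha,\nu}}(F(\alpha)-\min F)\ge0$, and its supremum is integrable by H\"older's inequality. It is therefore a submartingale, and a martingale exactly when $\alpha$ minimizes $F$. Taking a measurable minimizer shows that $\mathcal Y$ and $\mathcal Y_-$ are positive.

Put $Y=-\gamma^{-1}\log\mathcal Y$, $Z=-\mathcal Z/(\gamma\sigma\mathcal Y_-)$ and $e^{-\gamma U}=1+\mathcal U/\mathcal Y_-$. Then $F+\gamma\mathcal Y h$ does not depend on $a$, and It\^o's formula gives $Y=Y^{Y_0,Z,U,\nu}$.

For bounded $Z,U$, the process $e^{-\gamma(Y-y-\Gamma^{\alpha,\nu})}$ is the product of $\exp(\gamma\int(H-h(\alpha))\d t)$ and a $\P^{\alpha,\nu}$-stochastic exponential with bounded kernels. This gives the second assertion. The last assertions follow from the submartingale property.
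\end{proof}

\subsection{The forward McKean--Vlasov equation}

Let $\Ent_t(\Q|\Q')$ be the relative entropy on $\F_t$. For $\Q=\P^{\alpha,\nu}$ and $\Q'=\P^{\alpha',\nu'}$ in $\mathcal Q$, with coefficients $(b,K)$ and $(b',K')$,
\begin{equation}\label{eq:ent}
\begin{aligned}
\Ent_t(\Q|\Q')&=\E^\Q\int_0^t\Big[\frac{(b-b')^2}{2\sigma^2}+\int\Big(K\log\frac K{K'}-K+K'\Big)\d\lambda\Big]\d s\\
&\le C\,\E^\Q\int_0^t\min\big(1,|\alpha_s-\alpha'_s|^2+\|\nu_s-\nu'_s\|^2\big)\d s .
\end{aligned}
\end{equation}
For a Banach-valued $\F_t$-measurable variable $\Xi$, put $\|\Xi\|_*^2=\sup_{\Q\in\mathcal Q}\E^\Q\|\Xi\|^2$. If $q,q'$ are the densities on $\F_t$, then $\E(\sqrt q-\sqrt{q'})^2\le\Ent_t(\Q|\Q')$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:hell}
\|\E^\Q\Xi-\E^{\Q'}\Xi\|\le2\|\Xi\|_*\,\Ent_t(\Q|\Q')^{1/2}.
\end{equation}
By \eqref{eq:dens}, $\|\Xi\|_*\le C\|\Xi\|_{L^4(\P)}$. In particular, $t\mapsto\varphi(X_t)$ is uniformly continuous for $\|\cdot\|_*$. The following entropy argument is in the manner of \cite{Lac}.

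\begin{lemma}\label{lem:fwd}
For bounded $(Z,U)$ there is a unique $\nu^{Z,U}\in\mathcal N$ that is the flow of $\P^{Z,U}:=\P^{\hat\alpha^{\nu},\nu}$ with $\nu=\nu^{Z,U}$. For every control $\alpha$ and every $\nu\in\mathcal N$,
\begin{equation}\label{eq:fwd}
\Ent_t(\P^{\alpha,\nu}|\P^{Z,U})\le C\,\E^{\alpha,\nu}\int_0^t|\alpha_s-\hat\alpha^\nu_s|^2\d s+C\int_0^t\|\nu_s-\nu_s^{Z,U}\|^2\d s,
\end{equation}
where $C$ does not depend on $(Z,U)$.
\end{lemma}

\begin{proof}
Let $\Phi(\nu)$ be the flow of $\P^{\hat\alpha^\nu,\nu}$. By \eqref{eq:lipa}, \eqref{eq:ent} and \eqref{eq:hell},
\[
\|\Phi(\nu)_t-\Phi(\nu')_t\|^2\le C\int_0^t\|\nu_s-\nu'_s\|^2\d s .
\]
Hence an iterate of $\Phi$ is a contraction of the closed set $\mathcal N$. The bound \eqref{eq:fwd} follows from \eqref{eq:lipa} and \eqref{eq:ent}.
\end{proof}

For bounded $(Z,U)$, we call $Y_T^{y,Z,U,\nu^{Z,U}}$ a \emph{simple contract}. It has all exponential moments. By Lemma \ref{lem:rep}, it has an equilibrium with law $\P^{Z,U}$ and agent's utility $-e^{-\gamma y}$, which we call the \emph{intended} equilibrium. It may have others.

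\subsection{Reduction to simple contracts}

Let $(\alpha^n,\nu^n)\in\mathrm{MFG}(\xi_n)$ and $(\alpha,\nu)\in\mathrm{MFG}(\xi)$. We say that the former \emph{approximate} the latter if
\begin{equation}\label{eq:approx}
\|\P^{\alpha^n,\nu^n}-\P^{\alpha,\nu}\|_{TV}\to0,\qquad(\xi_n-\xi)^+\to0\text{ in probability},\qquad\limsup_n\E[e^{\eta''\xi_n}]<\infty
\end{equation}
for some $\eta''>\eta$. In that case the flows converge. By \eqref{eq:dens} and H\"older's inequality, the integrands of $J_P$, multiplied by the densities, are uniformly $\P$-integrable for large $n$. Fatou's lemma then gives
\begin{equation}\label{eq:lsc}
\liminf_nJ_P(\xi_n,\alpha^n,\nu^n)\ge J_P(\xi,\alpha,\nu).
\end{equation}

\begin{proposition}\label{prop:simple}
Every equilibrium $(\alpha,\nu)$ of a contract $\xi\in\mathcal C$ is approximated by intended equilibria of simple contracts that give the agent the same utility.
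\end{proposition}

\begin{proof}
Take $Y=Y^{y,Z,U,\nu}$ from Lemma \ref{lem:rep}, and write $\Q=\P^{\alpha,\nu}$ and $\Gamma=\Gamma^{\alpha,\nu}$.\smallskip

\noindent\textit{Step 1. Exponential moments.} Jensen's inequality gives $Y_t\le\E_t^\Q[\xi^++C(1+N_T)]$. By Doob's inequality, $\sup_tY_t$ has an exponential moment of some order larger than $\eta$.

Next, $\mathcal M=e^{-\gamma(Y-y-\Gamma)}$ is a positive $\Q$-martingale. By It\^o's formula, $\sqrt{\mathcal M}e^{A}$ is a positive local martingale, where
\[
A_t=\int_0^t\Big[\frac{\gamma^2\sigma^2Z_s^2}8+\frac12\int\big(e^{-\gamma(U_s+c_1)/2}-1\big)^2K\,\d\lambda\Big]\d s .
\]
For small $p>0$, H\"older's inequality gives $\E^\Q[e^{pA_T}]\le\E^\Q[\mathcal M_T^{-p/(2-2p)}]^{1-p}<\infty$. Hence $S=\int_0^T(1+|Z_t|+\|e^{-\gamma U_t}\|_1)\d t\le C(1+A_T)$ has an exponential moment of positive order. By \eqref{eq:dens}, both conclusions also hold under $\P$.\smallskip

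\noindent\textit{Step 2. Truncation.} Let $Z^n,U^n$ be the projections of $Z,U$ on $[-n,n]$. By dominated convergence, $Y^n=Y^{y,Z^n,U^n,\nu}$ tends to $Y$ uniformly in probability. Thus $\tau_n=\inf\{t:Y^n_t>Y_t+1\}\wedge T$ satisfies $\P(\tau_n<T)\to0$. Since $U^n\le U^+$, we have
\[
Y^n_{\tau_n}\le1+\max(Y_{\tau_n-},Y_{\tau_n})\le1+\sup_tY_t .
\]
Let $\xi_n$ be the simple contract with initial value $y$ and sensitivities $(Z^n,U^n)\one_{[0,\tau_n]}$. Let $\Q_n$ be its intended law and $\nu^n$ the flow of $\Q_n$.

The functions $h(t,X_t,Z^n_t,U^n_t,\nu_t,\cdot)$ converge uniformly, and their limit has a unique maximizer. So $\hat a(t,X_t,Z_t^n,U_t^n,\nu_t)\to\alpha_t$ almost everywhere. Now \eqref{eq:fwd}, \eqref{eq:hell} and Gronwall's lemma give $\Ent_T(\Q|\Q_n)\to0$ and $\epsilon_n:=\sup_t\|\nu^n_t-\nu_t\|\to0$. By \eqref{eq:lipH},
\[
|\xi_n-Y^n_{\tau_n}|\le C\epsilon_nS+C(T-\tau_n).
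\]
Therefore $\xi_n\to\xi$ in probability and $\xi_n\le C+\sup_tY_t+C\epsilon_nS$. Step 1 and H\"older's inequality yield \eqref{eq:approx}.
\end{proof}

\section{Solving the unique implementation problem}\label{sec:proof}

\subsection{Lotteries with a prescribed log-Laplace transform}

Let $\Theta=[-1,1]^L$. Let $\mathcal D$ be the space of $f\in C^1(\Theta)$ with $f(0)=0$, normed by $\sup|\nabla f|$. The important points of the next lemma are that the lottery almost always returns $0$, and that $\Psi$ does not depend on $f$.

\begin{lemma}\label{lem:exp}
Let $\mathcal K\subset\mathcal D$ be relatively compact and $\eps\in(0,\frac12)$. There are vectors $q_0=0,q_1,\dots,q_n\in\R^L$, a function $\Psi\in\mathcal D$, and a Borel map from $f\in\mathcal K$ to probability vectors $(p_0,\dots,p_n)$, such that $p_0\ge1-\eps$ and
\begin{equation}\label{eq:lot}
\Big|\log\sum_{j=0}^np_je^{q_j\cdot\theta}-f(\theta)-\Psi(\theta)\Big|\le\eps|\theta|,\qquad\theta\in\Theta .
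\end{equation}
\end{lemma}

\begin{proof}
Write $e_q(\theta)=e^{q\cdot\theta}-1$.\smallskip

\noindent\textit{Step 1. For every $\beta>0$, the finite sums $\sum\omega_ie_{q_i}$ with $\sum|\omega_i|\le\beta$ are dense in $\mathcal D$.} These sums form a convex symmetric set. If it is not dense, the Hahn--Banach theorem gives a nonzero continuous linear form $\mathcal L$ with $\sup_q|\mathcal L(e_q)|<\infty$. We can write $\mathcal L(f)=\int_\Theta\nabla f\cdot\d\varrho$ for a finite vector measure $\varrho$. Fix $q$ and set
\[
F(s)=\int_\Theta e^{sq\cdot\theta}\,q\cdot\varrho(\d\theta),\qquad s\in\mathbb C .
\]
This entire function is of exponential type and bounded on the imaginary axis. For real $s$ we have $sF(s)=\mathcal L(e_{sq})$, so $F(s)\to0$ as $s\to\pm\infty$. The Phragm\'en--Lindel\"of principle in each quadrant shows that $F$ is bounded, and Liouville's theorem gives $F=0$.

Hence $\mathcal L(e_q)=0$ for all $q$. Differentiating at $q=0$, we see that $\mathcal L$ vanishes on all nonconstant monomials. Their span is dense in $\mathcal D$, which is a contradiction.\smallskip

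\noindent\textit{Step 2. Positive coefficients.} Let $f^1,\dots,f^r$ be an $\eps/3$-net of $\mathcal K$. By Step 1, each $f^k$ is within $\eps/3$ of a sum $\sum_i\omega_i^ke_{\tilde q_i}$ with $\sum_i|\omega^k_i|\le\eps/(2r)$. We may use one finite list of exponents for all $k$. Put
\[
\bar\omega_i=\max_k|\omega_i^k|,\qquad\Psi=\sum_i\bar\omega_ie_{\tilde q_i},\qquad g^k=\sum_i(\bar\omega_i+\omega_i^k)e_{\tilde q_i}.
\]
The coefficients of $g^k$ are nonnegative, with sum at most $\eps$. For an integer $R\ge1$, the function $(1+g^k/R)^R$ is therefore the Laplace transform of a finitely supported probability. Its mass at $0$ is at least $(1-\eps/R)^R\ge1-\eps$. For large $R$, its logarithm is within $\eps/3$ of $g^k$ in $\mathcal D$. Assign this probability to $f$, where $k$ is the first index with $\|f-f^k\|\le\eps/3$, and let $q_0,\dots,q_n$ list the union of the supports.
\end{proof}

\subsection{Construction of the contract}

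Assume (B). Fix a simple contract $\xi^*$ with data $(y,Z^*,U^*)$, intended law $\P^*$ and flow $\nu^*$. From now on, $C$ and $O(\cdot)$ denote bounds that depend only on the model and on the bounds of $Z^*,U^*$.

There are four parameters, chosen in this order: $\eps$ small, $\delta$ small, $\Lambda$ large, $\delta'$ small. Each may depend on the preceding ones. A constant $C_\eps$ may depend on $\eps$ and on the cells and lottery below, but not on $\delta,\Lambda,\delta'$.\medskip

\noindent\textbf{Cells and lottery.} Approximate $\varphi(X_t)$ by simple random variables on a fine time grid in $[0,T)$. This gives $T_0\in[T-\eps,T)$, a partition $B_1,\dots,B_L\in\F_{T_0}$ and step functions $\varphi_l:[0,T]\to E$ with
\begin{equation}\label{eq:cells}
\sup_{t\le T}\Big\|\varphi(X_t)-\sum_l\one_{B_l}\varphi_l(t)\Big\|_*\le\eps .
\end{equation}
The agent's exposure to a change $\theta\in\Theta$ in the masses of the cells is the random function
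\[
f(\theta)=\gamma\int_0^{T_0}\Big[H\Big(t,X_t,Z_t^*,U_t^*,\nu^*_t+\sum_l\theta_l\varphi_l(t)\Big)-H(t,X_t,Z^*_t,U^*_t,\nu^*_t)\Big]\d t .
\]
Its gradients are uniformly bounded and equicontinuous, so $f$ takes its values in a relatively compact subset of $\mathcal D$. Lemma \ref{lem:exp} gives deterministic $q_j$ and $\Psi$, and $\F_{T_0}$-measurable weights $p_j$, that satisfy \eqref{eq:lot}.

Set $T_2=T-2L\delta$ and $T_1=T_2-\delta'$, with $\delta,\delta'\le1$ so small that $T_1>T_0$. We define $(Z,U)$ on three periods.\medskip

\noindent\textbf{Work period $[0,T_1]$.} Take $(Z,U)=(Z^*,U^*)$.\medskip

\noindent\textbf{Lottery period $(T_1,T_2]$.} Let $\widetilde W_t=(W_t-W_{T_1})/\sqrt{\delta'}$, $\vartheta_j=j\Lambda+\delta'^{1/4}$ and
\[
M_t=\sum_{j=0}^np_j\exp\Big(\vartheta_j\widetilde W_t-\frac{\vartheta_j^2(t-T_1)}{2\delta'}\Big).
\]
Take $U=0$ and define $Z$ by $\d M_t=-\gamma\sigma(t,X_t)Z_tM_t\d W_t$. Then $-\gamma\sigma Z\sqrt{\delta'}$ is a weighted average of the $\vartheta_j$, so
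\begin{equation}\label{eq:zlot}
C^{-1}\delta'^{-1/4}\le|Z_t|\le C(1+n\Lambda)\delta'^{-1/2}.
\end{equation}
On this period $H=-\gamma\sigma^2Z^2/2+O(1+|Z|)$. Hence, for every $\nu\in\mathcal N$,
\begin{equation}\label{eq:ylot}
Y^{y,Z,U,\nu}_{T_2}-Y^{y,Z,U,\nu}_{T_1}=-\gamma^{-1}\log M_{T_2}+O\big((1+n\Lambda)\sqrt{\delta'}\big).
\end{equation}
The outcome $I$ of the lottery is the element of $\{0,\dots,n\}$ nearest to $\widetilde W_{T_2}/\Lambda$. By \eqref{eq:dens},
\[
\mathfrak p:=\sup_{\Q\in\mathcal Q}\Q(I\ne0)\to0\quad\text{as }\Lambda\to\infty,\text{ uniformly in }\delta'.
\]

\noindent\textbf{Reporting period $(T_2,T]$.} For $1\le l\le L$, put $t_l=T_2+2(l-1)\delta$ and
\[
w_l(t)=\frac\pi{4\delta}\sin\Big(\frac{\pi(t-t_l)}\delta\Big)\one_{[t_l,t_l+2\delta]}(t).
\]
This Lipschitz function satisfies
\begin{equation}\label{eq:w}
\int w_l=0,\qquad\int|w_l|=1,\qquad\int_{t_l}^{t_l+\delta}w_l=\frac12,\qquad\int w_l^2\le\frac C\delta .
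\end{equation}
On $\{I=0\}$ the agent reports his cell by his effort:
\[
Z_t=\bar z\,\mathsf s_t,\qquad U_t=\bar u,\qquad\text{where }\ \mathsf s_t=-1+2\sum_l\one_{B_l}\one_{(t_l,t_l+\delta]}(t).
\]
On this event, $\hat\alpha^\nu_t=(\mathsf s_t,\bar a)$ in every environment. On $\{I=j\}$ with $j\ge1$, he bets on the mean:
\[
(Z_t,U_t)=(z^{r},u^{r})(t,X_t)\quad\text{with}\quad r=r_j(t):=\frac1\gamma\sum_lq_{j,l}\,w_l'(t).
\]

The sensitivities $(Z,U)$ are bounded. Let $\xi^\sharp$ be the simple contract with data $(y,Z,U)$. Let $(\alpha^\sharp,\nu^\sharp)$ be its intended equilibrium, with law $\P^\sharp$. By \eqref{eq:fwd}, \eqref{eq:hell} and Gronwall's lemma, it agrees with the intended equilibrium of $\xi^*$ on $[0,T_1]$.

Put $\mathsf e_t=Z_t^2+\|e^{-\gamma U_t}\|_1$. On the reporting period, $\mathsf e_t\le C$ if $I=0$, and otherwise $\mathsf e_t$ has a bound independent of $\Lambda,\delta'$. We take $\Lambda$ so large that
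\begin{equation}\label{eq:energy}
\sup_{\Q\in\mathcal Q}\E^\Q\int_{T_2}^T\mathsf e_t\,\d t\le C .
\end{equation}

\subsection{Best responses out of equilibrium}

Let $\nu\in\mathcal N$. Let $Y^\nu$, with sensitivities $(Z^\nu,U^\nu)$, represent $\xi^\sharp$ in the environment $\nu$, as in Lemma \ref{lem:rep}. The true best response is $\alpha^\nu=\hat a(\cdot,X,Z^\nu,U^\nu,\nu)$. We compare it with $\hat\alpha^\nu=\hat a(\cdot,X,Z,U,\nu)$, which does not depend on the future of $\nu$. Define the gap $V=Y^\nu-Y^{y,Z,U,\nu}$. Since $Y_T^\nu=Y_T^{y,Z,U,\nu^\sharp}$,
\[
V_T=\int_0^T\Delta H_t\,\d t,\qquad\Delta H_t=H(t,X_t,Z_t,U_t,\nu_t)-H(t,X_t,Z_t,U_t,\nu^\sharp_t).
\]

\begin{lemma}\label{lem:gap}
Let $s<t$, let $\kappa$ be bounded and $\F_s$-measurable, and suppose that $|V_t-\kappa|\le\rho\le\bar\rho$ for constants $\rho,\bar\rho$. Then $|V-\kappa|\le\rho$ on $[s,t]$. If $|Z|\ge\underline z\ge0$ on $(s,t]$, then under $\Q=\P^{\alpha^\nu,\nu}$
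\[
\E^\Q\int_s^t|\alpha^\nu_r-\hat\alpha^\nu_r|^2\d r\le C(\bar\rho)\,\rho^2\Big[t-s+\frac{1+\E^\Q\int_s^t\mathsf e_r\,\d r}{(1+\underline z)^2}\Big].
\]
\end{lemma}

\begin{proof}
Both $Y^\nu$ and $Y^{y,Z,U,\nu}$ satisfy \eqref{eq:dpp}, which gives the first claim. Put $\tilde Z=Z^\nu-Z$ and $\tilde U=U^\nu-U$. The jumps of $V$ are given by $\tilde U$, so $\|\tilde U\|_\infty\le2\rho$ almost everywhere on $(s,t]$. Under $\Q$, the process $V$ has diffusion coefficient $\sigma\tilde Z$, and its drift is bounded in absolute value by
\[
C_2\tilde Z^2+C(1+|Z|)|\tilde Z|+C(\bar\rho)\rho\,(1+\|e^{-\gamma U}\|_1),\qquad C_2=\tfrac\gamma2\sup\sigma^2 .
\]
Let $\Upsilon(x)=\cosh(\beta x)-1$ with $\beta=4C_2/\inf\sigma^2$. Then $\frac12\sigma^2\Upsilon''-C_2|\Upsilon'|\ge\frac14\sigma^2\beta^2$. On $[-\rho,\rho]$ we have $|\Upsilon'|\le C(\bar\rho)\rho$ and $0\le\Upsilon\le C(\bar\rho)\rho^2$.

Apply It\^o's formula to $\Upsilon(V-\kappa)$. The jump correction is nonnegative by convexity. Up to any localizing time $\tau\in[s,t]$, we get
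\[
\E^\Q\int_s^\tau\tilde Z^2\d r\le C(\bar\rho)\Big(\rho^2+\E^\Q\int_s^\tau\big[\rho(1+|Z|)|\tilde Z|+\rho^2(1+\mathsf e)\big]\d r\Big).
\]
Young's inequality and monotone convergence give $\E^\Q\int_s^t\tilde Z^2\d r\le C(\bar\rho)\rho^2(1+\E^\Q\int_s^t\mathsf e\,\d r)$. We conclude with \eqref{eq:lipa}.
\end{proof}

The next estimate is the core of the proof. Its error is proportional to the distance $d$ from the intended law, which is what gives exact uniqueness.

\begin{proposition}\label{prop:key}
For each $\eps$, the following holds if $\delta$ is small enough, then $\Lambda$ large enough, then $\delta'$ small enough. Let $\Q''\in\mathcal Q$ have flow $\nu'$, let $\Q'=\P^{\alpha^{\nu'},\nu'}$ have flow $\nu$, and let $\Q=\P^{\alpha^\nu,\nu}$. Then
\[
\E^\Q\int_0^T|\alpha_t^\nu-\hat\alpha^\nu_t|^2\d t\le C\eps^2d^2,\qquad d^2:=\max\big(\Ent_T(\Q'|\P^\sharp),\Ent_T(\Q''|\P^\sharp)\big).
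\]
\end{proposition}

\begin{proof}
Put $\theta_l=\Q'(B_l)-\P^\sharp(B_l)$, so that $\theta\in\Theta$. By \eqref{eq:ent}, \eqref{eq:hell} and \eqref{eq:cells}, we have $d\le C$, $|\theta|\le2d$ and
\begin{equation}\label{eq:basic}
\|\nu_t-\nu^\sharp_t\|+\|\nu'_t-\nu^\sharp_t\|\le Cd,\qquad\Big\|\nu_t-\nu_t^\sharp-\sum_l\theta_l\varphi_l(t)\Big\|\le2\eps d .
\end{equation}
We work backward in time.\smallskip

\noindent\textit{Step 1. The value of the bets.} Define the deterministic vector $\hat\theta$ by
\[
\hat\theta_l=-\int w_l'(t)\,m(\nu_t-\nu^\sharp_t)\d t .
\]
On the reporting period, $\Delta H_t=r_I(t)\,m(\nu_t-\nu_t^\sharp)+O(d)$, with $r_0=0$. This follows from (B) if $I\ne0$ and from \eqref{eq:lipH} if $I=0$. Thus $V_T$ is within $CL\delta d$ of the $\F_{T_2}$-measurable variable $\int_0^{T_2}\Delta H_t\d t-q_I\cdot\hat\theta/\gamma$. Lemma \ref{lem:gap} and \eqref{eq:energy} give
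\begin{gather}
V_{T_2}=\int_0^{T_2}\Delta H_t\,\d t-\frac{q_I\cdot\hat\theta}\gamma+O(L\delta d),\label{eq:V2}\\
\E^\Q\int_{T_2}^T|\alpha_t^\nu-\hat\alpha_t^\nu|^2\d t\le C(L\delta d)^2.\label{eq:resp3}
\end{gather}
This step used only the first bound in \eqref{eq:basic}. So \eqref{eq:resp3} also holds with $(\Q',\nu')$ in place of $(\Q,\nu)$.\smallskip

\noindent\textit{Step 2. The mean output reveals $\theta$.} For $t>T_2$, set
\[
\bar G_t(v)=G(t,X_t,v,(0,\bar a)),\qquad R_t(v)=G\big(t,X_t,v,\hat a(t,X_t,Z_t,U_t,v)\big)-\mathsf s_t-\bar G_t(v).
\]
The function $R_t$ vanishes on $\{I=0\}$. It is bounded by $C$ and, by \eqref{eq:lipa}, it is $C$-Lipschitz. With \eqref{eq:hell}, this gives
\[
|\E^{\Q'}R_t(\nu_t')-\E^{\P^\sharp}R_t(\nu_t^\sharp)|\le C\sqrt{\mathfrak p}\,d .
\]
Now $m(\nu_t-\nu_t^\sharp)=\E^{\Q'}X_t-\E^{\P^\sharp}X_t$ is absolutely continuous, and its derivative is the difference of the expected growth rates. Hence
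\begin{equation}\label{eq:mean}
\frac{\d}{\d t}m(\nu_t-\nu_t^\sharp)=2\sum_l\theta_l\one_{(t_l,t_l+\delta]}(t)+D_t+O\Big(\sqrt{\mathfrak p}\,d+\E^{\Q'}|\alpha^{\nu'}_t-\hat\alpha_t^{\nu'}|\Big),
\end{equation}
where $D_t=\E^{\Q'}\bar G_t(\nu'_t)-\E^{\P^\sharp}\bar G_t(\nu^\sharp_t)$.

The term $D_t$ is of order $d$, but it is almost constant. To see this, write
\begin{gather*}
D_t=(\E^{\Q'}-\E^{\P^\sharp})[\bar G_t(\nu_t^\sharp)]+\mathcal A_t(\nu'_t-\nu_t^\sharp),\\
\mathcal A_t=\E^{\Q'}\int_0^1D_v\bar G_t\big(\nu^\sharp_t+r(\nu_t'-\nu_t^\sharp)\big)\d r\in E^* .
\end{gather*}
The flows of the laws in $\mathcal Q$ are uniformly bounded and equicontinuous. By Assumption \ref{as:reg}, $\|\mathcal A_t\|\le C$, and the three quantities
\[
\|\bar G_t(\nu_t^\sharp)-\bar G_T(\nu_T^\sharp)\|_*,\qquad\|\mathcal A_t-\mathcal A_T\|,\qquad\|\varphi(X_t)-\varphi(X_T)\|_*
\]
are at most $\varpi(T-t)$, for a modulus of continuity $\varpi$ that depends only on the model. By \eqref{eq:hell}, the last one gives $\|(\nu'_t-\nu^\sharp_t)-(\nu'_T-\nu^\sharp_T)\|\le2\varpi(T-t)d$. Applying \eqref{eq:hell} also to the first, we obtain $|D_t-D_T|\le C\varpi(2L\delta)d$.

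Integrate \eqref{eq:mean} against $w_l$. The left side becomes $\hat\theta_l$ by parts, and the constant $D_T$ disappears by \eqref{eq:w}. For the last error term, use the Cauchy--Schwarz inequality and \eqref{eq:resp3} for $(\Q',\nu')$. The result is
\[
|\hat\theta_l-\theta_l|\le C\big(\varpi(2L\delta)+\sqrt{\mathfrak p}+L\sqrt\delta\big)d .
\]
Moreover, $\int_{T_1}^{T_2}|\Delta H_t|\d t\le C(1+n\Lambda)\sqrt{\delta'}\,d$ by \eqref{eq:lipH} and \eqref{eq:zlot}. The number $L$ and the vectors $q_j$ were fixed with $\eps$. For suitable $\delta,\Lambda,\delta'$, \eqref{eq:V2} therefore becomes
\begin{equation}\label{eq:V2b}
\big|V_{T_2}-\kappa+q_I\cdot\theta/\gamma\big|\le\eps d,\qquad\kappa:=\int_0^{T_1}\Delta H_t\,\d t .
\end{equation}

\noindent\textit{Step 3. The lottery.} By \eqref{eq:V2b}, $|V_{T_2}-\kappa|\le C_\eps d$. Lemma \ref{lem:gap} and \eqref{eq:zlot} give, for small $\delta'$,
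\begin{equation}\label{eq:resp2}
\E^\Q\int_{T_1}^{T_2}|\alpha_t^\nu-\hat\alpha_t^\nu|^2\d t\le C_\eps(1+n\Lambda)^2\sqrt{\delta'}\,d^2\le\eps^2d^2 .
\end{equation}
For a control $\alpha$, let $\mathcal E^\alpha$ be the ratio of the values of $e^{-\gamma(Y^{y,Z,U,\nu}-\Gamma^{\alpha,\nu})}$ at $T_2$ and at $T_1$. By Lemma \ref{lem:rep},
\begin{equation}\label{eq:dppV}
e^{-\gamma V_{T_1}}=\operatorname*{ess\,inf}_\alpha\E_{T_1}^{\alpha,\nu}[\mathcal E^\alpha e^{-\gamma V_{T_2}}],\qquad\E_{T_1}^{\alpha,\nu}[\mathcal E^\alpha]\ge1,
\end{equation}
and the inequality is an equality for $\alpha=\hat\alpha^\nu$. Define the utility-weighted probabilities
\[
p_j^\alpha=\E_{T_1}^{\alpha,\nu}[\mathcal E^\alpha\one_{\{I=j\}}]\big/\E_{T_1}^{\alpha,\nu}[\mathcal E^\alpha].
\]
We claim that $p^\alpha$ is close to $p$, uniformly in $\alpha$, $\nu$ and the past. Multiply $\mathcal E^\alpha$ by the conditional density of $\P^{\alpha,\nu}$ on $[T_1,T_2]$. By \eqref{eq:ylot} and the boundedness of the coefficients, the product equals $M_{T_2}$ times a factor that tends to $1$ in conditional $L^2(\P)$, uniformly, as $\delta'\to0$ with $\Lambda$ fixed. Also $\E_{T_1}[M_{T_2}^2]\le e^{(1+n\Lambda)^2}$. Finally, the $i$-th term of $M_{T_2}$ shifts the mean of the standard Gaussian $\widetilde W_{T_2}$ to $\vartheta_i\in[i\Lambda,i\Lambda+1]$. Hence
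\[
\big|\E_{T_1}[M_{T_2}\one_{\{I=j\}}]-p_j\big|\le\P\big(|\widetilde W_{T_2}|\ge\Lambda/2-1\big).
\]
Taking $\Lambda$ large and then $\delta'$ small proves the claim.

Both $p^\alpha$ and $p$ have total mass one, so
\[
\Big|\sum_j(p^\alpha_j-p_j)e^{q_j\cdot\theta}\Big|=\Big|\sum_j(p^\alpha_j-p_j)(e^{q_j\cdot\theta}-1)\Big|\le C_\eps|p^\alpha-p|\,|\theta| .
\]
Both sums $\sum_jp^\alpha_je^{q_j\cdot\theta}$ and $\sum_jp_je^{q_j\cdot\theta}$ are at least $1/C_\eps$. We can therefore make their logarithms differ by at most $\eps d$, for all $\alpha$. Inserting \eqref{eq:V2b} in \eqref{eq:dppV}, and using $\alpha=\hat\alpha^\nu$ for the upper bound, we obtain
\begin{equation}\label{eq:V1}
\gamma V_{T_1}=\gamma\kappa-\log\sum_jp_je^{q_j\cdot\theta}+O(\eps d).
\end{equation}

\noindent\textit{Step 4. Cancellation of the exposure.} On $[0,T_1]$ we have $(Z,U,\nu^\sharp)=(Z^*,U^*,\nu^*)$, and $T_1-T_0\le\eps$. So \eqref{eq:lipH} and \eqref{eq:basic} give $\gamma\kappa=f(\theta)+O(\eps d)$. By \eqref{eq:lot} and \eqref{eq:V1},
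\[
\gamma V_{T_1}=-\Psi(\theta)+O(\eps d).
\]
The number $\Psi(\theta)$ is deterministic. Lemma \ref{lem:gap} therefore applies on $[0,T_1]$ with $\rho=C\eps d$, and gives $\E^\Q\int_0^{T_1}|\alpha^\nu_t-\hat\alpha_t^\nu|^2\d t\le C\eps^2d^2$. Adding \eqref{eq:resp2} and \eqref{eq:resp3}, where $L\delta\le\eps$, ends the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By Proposition \ref{prop:simple} and \eqref{eq:lsc}, it suffices to treat the intended equilibrium of a simple contract $\xi^*$. Let $\xi^\sharp$ be the contract constructed above.\smallskip

\noindent\textit{Step 1. Stability and uniqueness.} Let $(\nu^i)$ be the best-response iteration from $\nu^0\in\mathcal N$, and put $\Q^{i+1}=\P^{\alpha^{\nu^i},\nu^i}$. For $i\ge2$, apply Proposition \ref{prop:key} to $(\Q'',\Q',\Q)=(\Q^{i-1},\Q^i,\Q^{i+1})$. With \eqref{eq:fwd} and \eqref{eq:hell}, it gives
\[
\Ent_t(\Q^{i+1}|\P^\sharp)\le C_3\int_0^t\Ent_s(\Q^i|\P^\sharp)\d s+C\eps^2\max_{j\in\{i-1,i\}}\Ent_T(\Q^j|\P^\sharp),
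\]
where $C_3$ depends only on the model. Let $x_i=\sup_te^{-8C_3t}\Ent_t(\Q^i|\P^\sharp)$. For small $\eps$,
\[
x_{i+1}\le\tfrac18x_i+Ce^{8C_3T}\eps^2\max(x_i,x_{i-1})\le\tfrac14\max(x_i,x_{i-1}).
\]
Thus $x_i\le C2^{-i}$, and \eqref{eq:hell} gives (ii). Any equilibrium flow lies in $\mathcal N$ and generates a constant sequence, so it equals $\nu^\sharp$. Since the best response is unique, (i) follows.\smallskip

\noindent\textit{Step 2. Cost.} Both contracts give the agent the utility $-e^{-\gamma y}$. The intended equilibria agree up to $T_1\ge T-\eps$, so $\Ent_T(\P^\sharp|\P^*)\le C\eps$ by \eqref{eq:ent}. With $Y^\sharp=Y^{y,Z,U,\nu^\sharp}$ and $Y^*=Y^{y,Z^*,U^*,\nu^*}$,
\[
(\xi^\sharp-\xi^*)^+\le|Y_T^*-Y^*_{T_1}|+(Y^\sharp_{T_2}-Y^\sharp_{T_1})^++|Y_T^\sharp-Y^\sharp_{T_2}| .
\]
We check that each of the three terms $\Xi$ on the right satisfies $\E[e^{12\eta\Xi}]\to1$ as $\eps\to0$.

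The first term has sensitivities bounded by $C$ on an interval of length at most $\eps$. So does the third on $\{I=0\}$. On $\{I\ne0\}$, the exponential moment of the third term given $\F_{T_2}$ has a bound independent of $\Lambda,\delta'$. This event thus contributes at most $\eps$ for large $\Lambda$. For the second term, keep only $j=0$ in $M_{T_2}$. Then \eqref{eq:ylot} gives
\[
\gamma(Y^\sharp_{T_2}-Y^\sharp_{T_1})\le-\log(1-\eps)+\delta'^{1/4}|\widetilde W_{T_2}|+C(1+n\Lambda)\sqrt{\delta'},
\]
which is enough for small $\delta'$.

By H\"older's inequality, $\E[e^{4\eta(\xi^\sharp-\xi^*)^+}]\to1$. Hence \eqref{eq:approx} holds as $\eps\to0$, with $\eta''=2\eta$, and \eqref{eq:lsc} gives (iii). Finally, (i) and (iii) imply $V^{\rm uniq}\ge V^P$. \qed

\section{Examples: demand-response and the role of synergy}\label{sec:ex}

\subsection{Demand-response with blackouts}

Consider the model of \cite[Section 4]{MZ}, with efforts restricted to compact intervals and with a bounded blackout intensity:
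\[
b=a^0+k_1\E[X_t],\quad c_0=\tfrac12|a^0|^2,\quad c_1=a^1,\quad\lambda=\delta_{-1},\quad K=e^{-k_2a^1}\mathsf k(\mathrm{Var}\,X_t).
\]
Here $k_2>0$, and $\mathsf k$ is smooth, bounded and bounded away from zero. A running benefit of linear growth that depends only on $(t,X_t)$ can be absorbed in the payment.

Take $\varphi(x)=(x,x^2)$. After a smooth cutoff of $K$ outside the bounded set of attainable moments, Assumption \ref{as:reg} holds. The optimal prevention is the projection of $\gamma^{-1}\log(1+\gamma/k_2)-u(-1)$ on $A^1$, so Assumption \ref{as:resp} holds. If $k_1\ne0$, so does (B). However strongly the variance drives blackouts, the producer can thus approach her optimal value with a tariff that reads only the consumer's own meter and has a single equilibrium.

The same conclusion holds for the mean--variance criterion of \cite[Section 4]{MZ}, with a running cost of linear growth. Indeed, the proof uses the Principal's criterion only through the implication from \eqref{eq:approx} to \eqref{eq:lsc}, which remains valid by uniform integrability.

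\subsection{Accident frequency cannot replace synergy}

Fix smooth functions with values in $[0,1]$ as follows:
\begin{itemize}
\item $\chi=0$ on $[0,1]$ and $\chi=1$ on $[\frac32,2]$;
\item $\psi$ is nonincreasing, equal to $1$ on $(-\infty,-\frac12]$ and to $0$ on $[-\frac14,\infty)$;
\item $\phi$ is nonincreasing, equal to $1$ on $(-\infty,\frac18]$ and to $0$ on $[\frac14,\infty)$.
\end{itemize}
Let $T=2$, $x_0=0$, $\gamma=\eta=1$, $R_0=-e^4$, $E=\R$ and $\varphi(x)=x$, and let $A^1$ be a point. For $\varsigma>0$, take
\begin{gather*}
b=a^0+kv,\qquad\sigma=\varsigma,\qquad\lambda=\delta_{-\varsigma},\qquad K=2-\chi(t)\psi(v)\phi(x+t),\\
c_0=\varsigma|a^0|^2,\qquad\ell=-c_1=\log2,\qquad\pi=0,\qquad g=3\chi(t)\psi(v).
\end{gather*}
Accidents hurt both parties, and their frequency increases with the individual output and with the mean output. The Principal bears a shortage cost when the mean is low. Assumptions \ref{as:reg} and \ref{as:resp} hold.

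\begin{theorem}[Discontinuity at zero synergy]\label{thm:gap}
For small $\varsigma$, we have $V^P=-e^4$ for all $|k|\le1$. If $0<|k|\le1$, then $V^{\rm uniq}=V^{\rm worst}=-e^4$. If $k=0$, then $V^{\rm worst}<-e^4$.
\end{theorem}

\begin{proof}
\noindent\textit{Step 1. The value $V^P$.} Put $\mathsf u(\nu)=\int_0^2\chi(t)\psi(\nu_t)\d t$ and $\Pi=2^{N_2}$. Then
\[
|J_A|\ge\E^{\alpha,\nu}[\Pi e^{-\xi}],\qquad|J_P|=e^{3\mathsf u(\nu)}\E^{\alpha,\nu}[\Pi e^{\xi}].
\]
Since $\frac{\d}{\d t}\E^{\alpha,\nu}[2^{N_t}]=\E^{\alpha,\nu}[2^{N_t}K_t]$, we have $\E^{\alpha,\nu}[\Pi]\ge e^{4-\mathsf u(\nu)}$. The Cauchy--Schwarz inequality gives $|J_AJ_P|\ge e^{8+\mathsf u(\nu)}$. Hence
\begin{equation}\label{eq:ub}
\text{(R)}\quad\Longrightarrow\quad J_P\le-e^{4+\mathsf u(\nu)} .
\end{equation}
Take $\xi=0$ and $\alpha=0$, and let $\dot\nu=k\nu-2\varsigma$ with $\nu_0=0$. If $\varsigma\le1/128$, then $|\nu|\le\frac14$, so $K=2$. This is an equilibrium with $J_A=J_P=-e^4$. Thus $V^P=-e^4$, and Theorem \ref{thm:main} settles the case $k\ne0$.\smallskip

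\noindent\textit{Step 2. Nearly optimal contracts are nearly constant.} Let $k=0$. Then \eqref{eq:dens} holds uniformly over all environments. Suppose that $V^{\rm worst}=-e^4$. There are then contracts $\xi_n$ that have an equilibrium, and whose equilibria all satisfy (R) and $J_P\ge-e^4-1/n$. Pick one equilibrium $(\alpha^n,\nu^n)$ of each. By \eqref{eq:ub}, $\mathsf u(\nu^n)\to0$, so
\[
\E^{\alpha^n,\nu^n}\big[\Pi(e^{\xi_n/2}-e^{-\xi_n/2})^2\big]\le|J_A|+|J_P|-2e^{4-\mathsf u(\nu^n)}\le o(1).
\]
Therefore $\xi_n\to0$ in probability. By the Cauchy--Schwarz inequality, $\Xi_n=\Pi(e^{-\xi_n}-1)^+$ satisfies $\E^{\alpha^n,\nu^n}[\Xi_n]\to0$.\smallskip

\noindent\textit{Step 3. Rare fines do not detect a safer environment.} Let $\bar\nu\equiv-1$. Its accident intensity is at most that of $\nu^n$, and the drift is the same. Hence $\d\P^{\alpha^n,\bar\nu}/\d\P^{\alpha^n,\nu^n}\le e$, and $\epsilon_n:=\E^{\alpha^n,\bar\nu}[\Xi_n]\to0$. Choose $r_n>1$ with $r_n\to\infty$ and $r_n\epsilon_n\to0$.

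The density process of $\P^{-1,\bar\nu}$ with respect to $\P^{\alpha^n,\bar\nu}$ is continuous. Let $\beta^n$ be the control equal to $-1$ until this density reaches $r_n$, and to $\alpha^n$ afterwards. Then $\d\P^{\beta^n,\bar\nu}/\d\P^{\alpha^n,\bar\nu}\le r_n$, so $\E^{\beta^n,\bar\nu}[\Xi_n]\to0$. The switch has probability at most $1/r_n$ under $\P^{\alpha^n,\bar\nu}$. By \eqref{eq:dens}, $\P^{\beta^n,\bar\nu}\to\P^{-1,\bar\nu}$ in total variation. It follows that
\[
\limsup_n|J_A(\xi_n,\beta^n,\bar\nu)|\le e^{2\varsigma}\,\E^{-1,\bar\nu}[\Pi].
\]
Let $\tilde\alpha^n$ be the best response to $\xi_n$ in the environment $\bar\nu$, and put $\Q_n=\P^{\tilde\alpha^n,\bar\nu}$. We have $|J_A(\xi_n,\tilde\alpha^n,\bar\nu)|\ge\E^{\Q_n}[\Pi\min(1,e^{-\xi_n})]$, and $\xi_n\to0$ in probability. Hence
\begin{equation}\label{eq:comp}
\limsup_n\E^{\Q_n}[\Pi]\le e^{2\varsigma}\,\E^{-1,\bar\nu}[\Pi].
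\end{equation}

\noindent\textit{Step 4. A second equilibrium.} For any control $\alpha$, the differential equation of Step 1 gives
\[
\E^{\alpha,\bar\nu}[\Pi]=e^{\int_0^2(2-\chi)}+\int_0^2e^{\int_t^2(2-\chi)}\chi(t)\,\E^{\alpha,\bar\nu}\big[2^{N_t}(1-\phi(X_t+t))\big]\d t .
\]
Moreover, $X_t+t=A_t+\varsigma(W_t^{\alpha,\bar\nu}-N_t)$, where $A_t=\int_0^t(1+\alpha_s)\d s\in[0,4]$ is nondecreasing. For $\alpha\equiv-1$, the last integral tends to $0$ with $\varsigma$. By \eqref{eq:comp},
\[
\limsup_n\int_{3/2}^2\Q_n\big(X_t+t\ge\tfrac14\big)\d t\le\iota(\varsigma),
\]
where $\iota(\varsigma)>0$ does not depend on the sequence $(\xi_n)$ and tends to $0$ with $\varsigma$.

For large $n$, there is thus $s_n\in[\frac32,2]$ with $\Q_n(X_{s_n}+s_n\ge\frac14)\le3\iota(\varsigma)$. Hence
\[
\E^{\Q_n}[A_{s_n}]\le\tfrac14+6\varsigma+12\iota(\varsigma)\le\tfrac12
\]
if $\varsigma$ is small. For $t\in[1,2]$, we deduce
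\[
\E^{\Q_n}[X_t]\le\tfrac12+2(t-s_n)^+-t\le-\tfrac12 .
\]
Since $\chi=0$ on $[0,1]$, the flow $\tilde\nu^n$ of $\Q_n$ gives exactly the same coefficients as $\bar\nu$. Therefore $(\tilde\alpha^n,\tilde\nu^n)\in\mathrm{MFG}(\xi_n)$, and $\mathsf u(\tilde\nu^n)\ge\frac12$. This equilibrium satisfies (R) by the choice of $\xi_n$, so \eqref{eq:ub} gives $J_P\le-e^{9/2}$. For large $n$ this contradicts $J_P\ge-e^4-1/n$.
\end{proof}

Step 3 explains the difference between the channels. A fall in the frequency of accidents has a bounded likelihood ratio, so a fine that is negligible in the intended equilibrium remains negligible. A change of drift, or a shift between two classes of accidents, has an unbounded likelihood ratio whatever its sign.

\end{document}
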